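# Almost Any Four Algorithms Detect Every Free Lunch

Claude

*Autonomous unpublished manuscript*

**Abstract**

Focused no free lunch (NFL) permits a given set of black box search algorithms to tie on benchmarks far smaller than the permutation closed ones. We prove that for four or more algorithms this almost never happens, even approximately. Fix the codomain and let the search space grow. For almost every choice of four algorithms, and for all benchmarks simultaneously, the largest difference in performance among the four is at least an absolute constant times the distance of the benchmark from permutation closure. Hence a constant fraction of any advantage that any algorithm has over any other appears among those four, under a suitable measure. No pair of algorithms has this property. The proof shows that four random decision trees define an expander on every class of functions having a common histogram.

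**Keywords**

Benchmarks, black box search, expander graphs, focused sets, no free lunch.

## 1 Introduction

In this paper an algorithm is a deterministic, nonrevisiting black box search algorithm. All algorithms perform equally on the set of all functions between two finite sets (Wolpert and Macready, 1997). Sharpened NFL identifies the benchmarks with that property as the permutation closed ones (Schumacher, 2000), and nonuniform NFL does the same for weighted benchmarks (Streeter, 2003; Igel and Toussaint, 2004).

An experiment, however, compares only a few algorithms. Whitley and Rowe (2008) asked on which benchmarks a *given* set of algorithms must tie, and found that these focused benchmarks can be very small. Duéñez-Guzmán and Vose (2013) characterized them as the unions of orbits of a group generated by the algorithms. That characterization leaves the orbits undetermined, and it does not address approximate ties. Both matters bear on the scope of NFL, because the usual objection that permutation closed benchmarks are unrealistically large does not apply to focused ones. See Joyce and Herrmann (2018) and McDermott (2019) for discussion.

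Group theory supplies some answers for nonadaptive algorithms, which are merely orderings of the search space. Dixon (1969) implies that, over a fixed codomain, three random orderings usually tie only on permutation closed benchmarks. The expanding generators of Kassabov (2007), reduced to two by Reiner (2027), yield specially constructed orderings whose approximate ties force approximate closure. For random orderings, that conclusion follows from Friedman et al. (1998) and Cassidy (2024) for functions which are constant off a small set. On a search space of size $n$, Cassidy allows that set $n^{\alpha}$ points, with $\alpha<1/20$.

These results concern a vanishing fraction of the algorithms. An adaptive algorithm does not act through any one permutation of the search space, and generation of the symmetric group does not determine its ties.

This paper determines the exact and the approximate focused benchmarks of almost every set of four or more algorithms (Theorem 2). No restriction is placed on the functions or on the size of the benchmark, which may be chosen after the algorithms are known. Section 3 reduces the result to an expansion theorem. Section 4 bounds return probabilities for walks driven by three algorithms, Section 5 brings in the fourth, and Section 6 treats all histograms at once.

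Exposing random objects along a walk is the method of Broder and Shamir (1987). The difficulty here is that each exposure also reveals part of an algorithm's behavior on exponentially many other functions; Lemmas 1 and 4 deal with this. The plan of first making large eigenvalues scarce and then excluding them is in the spirit of Sarnak and Xue (1991) and Bourgain and Gamburd (2008).

## 2 Theoretical Background

Let $\mathcal X$ and $\mathcal Y$ be finite sets, with $n=|\mathcal X|$ and $q=|\mathcal Y|\ge2$. Elements of $\mathcal Y$ are called letters. Constants denoted by $C$, or implied by $O(\cdot)$, depend only on $q$.

An algorithm $\mathcal A$ assigns to every string $v$ of fewer than $n$ letters a *query* $x_v\in\mathcal X$, different from the queries at proper prefixes of $v$. Its performance vector $\tilde{\mathcal A}(f)$ on $f\in\mathcal Y^{\mathcal X}$ is the string of length $n$ in which each proper prefix $v$ is followed by $f(x_v)$. The set of all algorithms is $\mathfrak D$.

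A performance vector determines the queries, and therefore $f$. Thus $\tilde{\mathcal A}:\mathcal Y^{\mathcal X}\to\mathcal Y^n$ is a bijection (Radcliffe and Surry, 1995). It preserves the *histogram* $h$, where $h_c$ counts occurrences of the letter $c$. A *class* is the set of all functions having a given histogram.

A benchmark $\mathcal F\subset\mathcal Y^{\mathcal X}$ is *permutation closed* iff it is a union of classes. It is *focused* wrt $\mathfrak A\subset\mathfrak D$ iff $\tilde{\mathcal A}\mathcal F$ is the same set for all $\mathcal A\in\mathfrak A$. Let $\mathcal G_{\mathfrak A}$ be the group generated by the maps $\tilde{\mathcal A}^{-1}\tilde{\mathcal B}$ with $\mathcal A,\mathcal B\in\mathfrak A$. The following is due to Duéñez-Guzmán and Vose (2013), extending Whitley and Rowe (2008).

THEOREM 1 (FOCUSED NFL): *The benchmarks focused wrt $\mathfrak A$ are exactly the unions of orbits of $\mathcal G_{\mathfrak A}$.*

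A *weighted benchmark* is a probability distribution $p$ on $\mathcal Y^{\mathcal X}$. Let $\tilde{\mathcal A}p$ be the resulting distribution of performance vectors, and define

$$\Delta_{\mathfrak A}(p)=\max_{\mathcal A,\mathcal B\in\mathfrak A}\|\tilde{\mathcal A}p-\tilde{\mathcal B}p\|_{TV}$$

where $\|\cdot\|_{TV}=\frac12\|\cdot\|_1$. This is the largest difference in expected performance between members of $\mathfrak A$, over all performance measures $m:\mathcal Y^n\to[0,1]$.

Let $\bar p$ be obtained by averaging $p$ over each class. Since $\tilde{\mathcal A}\bar p$ is independent of $\mathcal A$,

$$\Delta_{\mathfrak A}(p)\le\Delta_{\mathfrak D}(p)\le2\|p-\bar p\|_{TV}\tag{1}$$

By convexity, admitting randomized algorithms would not increase $\Delta_{\mathfrak D}(p)$.

A *uniform algorithm* is a uniformly random element of $\mathfrak D$. It is obtained by choosing each query, in order of increasing string length, uniformly among the points allowed for it. Two properties are immediate.

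- **(U1)** Condition on the queries at all strings which do not have $v$ as a prefix. The remaining queries form a uniform algorithm on the points unvisited before $v$.
- **(U2)** The distribution of a uniform algorithm is invariant under permutations of $\mathcal X$. Consequently, if $f$ and $y$ have the same histogram, the probability that $\tilde{\mathcal A}(f)=y$ is the reciprocal of the size of the class.

## 3 Generic No Free Lunch

THEOREM 2 (GENERIC NFL): *There is an absolute constant $\kappa>0$ with the following property. Let $q$ be fixed, let $n$ be sufficiently large, and let $\mathfrak A$ consist of four independent uniform algorithms. With probability at least $1-n^{-1/13}$, every weighted benchmark $p$ satisfies*

$$\Delta_{\mathfrak A}(p)\ \ge\ \kappa\,\|p-\bar p\|_{TV}\ \ge\ \frac\kappa2\,\Delta_{\mathfrak D}(p)\tag{2}$$

By Equation (1), the first bound is optimal up to the value of $\kappa$. It persists when algorithms are added to $\mathfrak A$.

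COROLLARY 1: *Suppose $\mathfrak A$ satisfies Equation (2) for all $p$. For every benchmark $\mathcal F$ there is a permutation closed benchmark $\mathcal F^*$ such that*

$$|\mathcal F\,\triangle\,\mathcal F^*|\le\frac2\kappa\max_{\mathcal A,\mathcal B\in\mathfrak A}|\tilde{\mathcal A}\mathcal F\setminus\tilde{\mathcal B}\mathcal F|$$

*In particular, $\mathcal F$ is focused wrt $\mathfrak A$ iff it is permutation closed, and the orbits of $\mathcal G_{\mathfrak A}$ are the classes. Any two members of a class are connected by a product of $O(n)$ generators.*

PROOF: Let $\mathcal F^*$ be the union of the classes of which $\mathcal F$ contains more than half. Suppose a class has $N$ elements, $k$ of them in $\mathcal F$. It contributes $\min\{k,N-k\}\le2k(1-k/N)$ to the left-hand side. If $p$ is uniform on $\mathcal F$, the class contributes $k(1-k/N)$ to $|\mathcal F|\,\|p-\bar p\|_{TV}$. Equation (2) gives the inequality, and Theorem 1 gives the orbits.

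By the inequality, applying the generators to a set which occupies at most half a class enlarges it by a factor of at least $1+\kappa/2$. Balls of radius $O(n)$ therefore occupy more than half their class, and any two in the same class meet. □

Neither the number of algorithms nor the codomain can be arbitrary.

PROPOSITION 1: *(a) For every pair $\mathcal A,\mathcal B$, every class of size $N$ contains a benchmark $\mathcal F$ with $|\mathcal F|=\lfloor N/2\rfloor$ and $|\tilde{\mathcal A}\mathcal F\setminus\tilde{\mathcal B}\mathcal F|\le1$.*

*(b) If $n\ge5$, four independent uniform algorithms tie on some single nonconstant function with probability at least $1-\big(1-(n-4)/(n-1)^4\big)^q$. This tends to $1$ when $q/n^3\to\infty$.*

PROOF: For (a), list the class one cycle of $\tilde{\mathcal B}^{-1}\tilde{\mathcal A}$ after another, and take the first $\lfloor N/2\rfloor$ functions.

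For (b), condition on the four initial queries. The last point an algorithm visits on the constant function $c$ is uniform among $n-1$ points, independently for different algorithms and different $c$. For given $c$, the four last points coincide with probability at least $(n-4)/(n-1)^4$. When they do, change the constant function at that point. □

### 3.1 Reduction to Expansion

Fix a histogram $h$. Let $\mathcal C$ be its class, and let $\mathcal V$ be the set of performance vectors with that histogram; these are called *words*. Let $N=|\mathcal C|=|\mathcal V|$, and write $\nu(U)=|U|/N$ for a subset $U$ of either set.

The four algorithms restrict to bijections $A_1,\dots,A_4:\mathcal C\to\mathcal V$. A bijection $A$ also acts on real vectors by $(Ag)(y)=g(A^{-1}y)$. An unmarked norm is the Euclidean norm or the corresponding operator norm. For $\xi\in\mathbb R^{\mathcal V}$, define the seminorm

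$$\delta(\xi)=\max_{i,j\le4}\|A_i^{-1}\xi-A_j^{-1}\xi\|$$

THEOREM 3 (EXPANSION): *Let $q$ be fixed and $n$ sufficiently large. With probability at least $1-n^{-1/13}$,*

$$\delta(\xi)\ge10^{-17}\|\xi\|$$

*for every histogram and every $\xi\in\mathbb R^{\mathcal V}$ with mean zero.*

Theorem 2 follows by the standard level set argument.

PROOF OF THEOREM 2: Given $g\in\mathbb R^{\mathcal C}$ with mean $\bar g$, let $\xi=A_1g-\bar g$. Then $\delta(\xi)\le2\max_i\|A_ig-A_1g\|$, so Theorem 3 yields

$$\sum_{i<j}\|A_ig-A_jg\|^2\ge\tfrac14\,10^{-34}\,\|g-\bar g\|^2$$

If $g$ is the indicator of a set, then $\|A_ig-A_jg\|^2=\|A_ig-A_jg\|_1$ and $\|g-\bar g\|^2=\frac12\|g-\bar g\|_1$. Apply this to the indicator of $\{f\in\mathcal C:p(f)>\lambda\}$ and integrate over $\lambda>0$, using the triangle inequality on the right. Summing over classes gives

$$6\,\Delta_{\mathfrak A}(p)\ge\tfrac18\,10^{-34}\,\|p-\bar p\|_{TV}$$

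The second inequality in Equation (2) is Equation (1). □

The rest of the paper proves Theorem 3. The histogram remains fixed until Section 6, and all bounds are uniform in it.

## 4 Walks Among Three Algorithms

A *node* is a prefix of a word. Nodes form a tree whose root is the empty string. A node $v$ also denotes the set of words extending it, so $|v|$ is the number of those words. The *path* of a word consists of its prefixes.

Throughout this section, $\ell\ge2$ is an integer and $K=2^\ell$.

### 4.1 What a Few Runs Reveal

A child $u$ of $v$ is *dominant* iff $|u|\ge(1-\frac1{2\ell})|v|$. A node has at most one dominant child. Given a list $W$ of words, let $\mathcal N(W)$ consist of the root, the nodes on their paths, and the siblings of every nondominant child on those paths. For a word $z$, let $u(z,W)$ be its longest prefix in $\mathcal N(W)$, and define

$$\beta(z\mid W)=\frac1{\nu(u(z,W))}\qquad\qquad b(z\mid W)=\min\{K,\beta(z\mid W)\}$$

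Both are $1$ when $W$ is empty. Otherwise each is the maximum of its values on the individual words of $W$.

LEMMA 1: *Let $A:\mathcal C\to\mathcal V$ come from a uniform algorithm. Let $E$ be the event that $Af_a=y_a$ for each of at most $\ell$ given pairs $(f_a,y_a)$, and let $W$ list the $y_a$. For all $f\in\mathcal C$ and $z\in\mathcal V$, the node $u=u(z,W)$ satisfies*

$$\Pr\{Af=z,\ E\}\le\frac2{|u|}\Pr\{Af\in u,\ E\}$$

*In particular, given $E$, each value of $A^{-1}z$ has probability at most $2\beta(z\mid W)/N$.*

PROOF: If $W$ is empty, use (U2). If $z\in W$, then $u=z$ and the claim is trivial. Otherwise let $v$ be the longest prefix which $z$ shares with a member of $W$, and let $v'$ be the next node on the path of $z$. Then $u$ is either $v$ or $v'$. No $y_a$ lies in $v'$, so (U1) and (U2) imply

$$\Pr\{Af=z,\ E\}=\Pr\{Af\in v',\ E\}/|v'|$$

This settles the case $u=v'$.

If $u=v$, then every $y_a\in v$ continues to the dominant child of $v$, say by the letter $c$. Condition on the queries at strings not having $v$ as a prefix. They determine whether $Af\in v$; assume that it is, and that $E$ is still possible.

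Let $R$ be the set of points unvisited before $v$. Let $R'\subset R$ be the set on which $f_a=c$ for all $a$ with $y_a\in v$. Each such $f_a$ differs from $c$ on at most $|R|/(2\ell)$ points of $R$, so $|R'|\ge|R|/2$. The event $E$ forces $x_v\in R'$, and permutations of $R'$ fix these $f_a$. By (U1) and (U2), $x_v$ is therefore uniform on $R'$ given $E$.

The function $f$ equals the last letter of $v'$ at exactly $|R|\,|v'|/|v|$ points of $R$. Hence

$$\Pr\{Af\in v',\ E\}\le\frac{2|v'|}{|v|}\Pr\{Af\in v,\ E\}$$

Combine the two displays. □

LEMMA 2: *For every word $y$, the mean of $b(\,\cdot\mid y)$ over $\mathcal V$ is at most $L_0=5q\ell^3$.*

PROOF: Let $1\le\lambda<K$. The set $\{z:b(z\mid y)>\lambda\}$ is the union of the nodes $u\in\mathcal N(y)$ such that $\nu(u)<1/\lambda\le\nu(v)$, where $v$ is the parent of $u$. At most one of these is on the path of $y$. The others are siblings of nondominant children on that path.

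A step to a nondominant child multiplies $\nu$ by at most $e^{-1/(2\ell)}$. At most $1+2\ell\ln K$ such steps can therefore start where $\nu\ge1/\lambda$. Since $\ln K\le\ell$, the set has $\nu$ at most $(1+q+2q\ell^2)/\lambda$. Integrating over $\lambda$, the mean is at most $1+\ell(1+q+2q\ell^2)\le L_0$. □

### 4.2 Routes

A *route* of length $t$ is a sequence $(i_1,j_1,\dots,i_t,j_t)$ over $\{1,2,3\}$ in which adjacent terms differ. Its *walk* from a word $y_0$ is

$$f_a=A_{i_a}^{-1}y_{a-1}\qquad y_a=A_{j_a}f_a\qquad(1\le a\le t)$$

The route is identified with the permutation $w:y_0\mapsto y_t$ of $\mathcal V$. We always take $t\le\ell$, so a walk uses each algorithm at most $\ell$ times. The starting word is independent of the algorithms. Define

$$B_a=b(y_a\mid y_0,\dots,y_{a-1})\qquad\qquad L=2\ell L_0=10q\ell^4$$

LEMMA 3: *Condition on the history $H=(y_0,f_1,\dots,f_a,y_a)$, where $a<t$. If $\varphi:\mathcal V\to[0,K]$ has mean at most $\theta$, where $\theta\ge1$, then*

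$$\mathbb E[\varphi(y_{a+1})\mid H]\le2\theta B_a$$

*Consequently, $\mathbb E B_t\le L^t$ for every starting word.*

PROOF: If $B_a=K$, the first claim is trivial, so assume $B_a<K$. Specifying $H$ imposes on each algorithm separately an event of the kind in Lemma 1. The algorithms therefore remain independent given $H$.

Since $i_{a+1}\ne j_a$, the words in the event for $A_{i_{a+1}}$ are among $y_0,\dots,y_{a-1}$. By Lemma 1, each value of $f_{a+1}$ has conditional probability at most $2B_a/N$. The same holds for $y_{a+1}$, because $A_{j_{a+1}}$ is a bijection conditionally independent of $f_{a+1}$. This proves the first claim.

Choosing $\varphi=b(\,\cdot\mid y_0,\dots,y_a)$ and $\theta=\ell L_0$ (Lemma 2) gives $\mathbb E[B_{a+1}\mid H]\le LB_a$. Finally, $B_0=1$. □

The bound $L^t$ is too weak for our purpose. It becomes subexponential when the start is uniform. The idea is to cut the walk near its far end and expose the two pieces from opposite ends, so that their costs add instead of multiplying.

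LEMMA 4 (CUTTING): *If $y_0$ is uniform, then for every route of length $t\le\ell$,*

$$\mathbb E B_t\le\Lambda(\ell),\qquad\text{where }\ \Lambda(\ell)=(40q\ell^4)^{2\lceil\sqrt\ell\,\rceil}$$

PROOF: Let $\tau=\lceil\sqrt\ell\,\rceil$. Let $\Lambda_t$ be the largest value of $\mathbb EB_{t'}$ over routes of length $t'\le t$ with uniform start. By Lemma 3, $\Lambda_t\le L^\tau$ for $t\le\tau$. We claim that every route $w$ of length $t\ge\tau$ satisfies

$$\mathbb E\,b(y_t\mid y_0)\le3L_0\,(\Lambda_{t-\tau}+L^\tau)\tag{3}$$

The left-hand side is

$$\frac1N\sum_{y,z}b(z\mid y)\Pr\{wy=z\}\tag{4}$$

Fix $y$ and $z$, and let $k=t-\tau$ and $i=i_{k+1}$. Follow the route for $k$ steps from $y$, obtaining $y_0,\dots,y_k$. Follow the reversed route for $\tau$ steps from $z$, obtaining $z_0,\dots,z_\tau$. The final operation of the second walk is $z_\tau=A_if$, where $f$ is its last function. Moreover, $wy=z$ iff $z_\tau=y_k$. Let

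$$B(y)=b(y_k\mid y_0,\dots,y_{k-1})\qquad B'(z)=b(z_\tau\mid z_0,\dots,z_{\tau-1})$$

The average of $\mathbb EB(y)$ over $y$ is at most $\Lambda_k$, and $\mathbb EB'(z)\le L^\tau$ for every $z$.

Let $H$ be the history of both walks without that final operation. The words it pairs under $A_i$ are among $y_0,\dots,y_{k-1},z_0,\dots,z_{\tau-1}$. Lemma 1 therefore supplies a node $u\ni y_k$, determined by $H$, such that

$$\Pr\{z_\tau=y_k\mid H\}\le\frac2{N\nu(u)}\Pr\{z_\tau\in u\mid H\}$$

This node belongs to $\mathcal N(y_0,\dots,y_{k-1})$ or to $\mathcal N(z_0,\dots,z_{\tau-1})$. Hence

$$z_\tau\in u\ \Longrightarrow\ \min\{K,1/\nu(u)\}\le B(y)+B'(z)$$

Split the probability in Equation (4) according to two cases.

*Case 1.* $1/\nu(u)\le K$. The probability that this occurs together with $wy=z$ is at most $\frac2N\mathbb E[B(y)+B'(z)]$. Summing over $z$ by Lemma 2, and then over $y$, the contribution to Equation (4) is at most

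$$\frac2{N^2}\sum_{y,z}b(z\mid y)\,\big(\mathbb EB(y)+L^\tau\big)\le2L_0(\Lambda_k+L^\tau)$$

*Case 2.* $1/\nu(u)>K$. If also $wy=z$, then $b(z\mid y)\le K\le B(y)+B'(z)$. Because $w$ is a bijection, the contribution is at most

$$\frac1N\,\mathbb E\sum_y\big(B(y)+B'(wy)\big)\le\Lambda_k+L^\tau$$

This proves Equation (3).

Now return to a single walk with uniform start. Each $y_a$ is uniform given the algorithms, hence independent of them. Thus $\mathbb E\,b(y_t\mid y_a)$ is bounded by Equation (3) when $t-a\ge\tau$, and by $L^\tau$ otherwise. Since $B_t\le\sum_{a<t}b(y_t\mid y_a)$, for $t\ge\tau$ we obtain

$$\Lambda_t\le3\ell L_0(\Lambda_{t-\tau}+L^\tau)\le4L\max\{\Lambda_{t-\tau},L^\tau\}$$

Iterating at most $\tau$ times gives $\Lambda_\ell\le(4L)^{2\tau}$. □

## 5 The Fourth Algorithm

Let $S=(A_1+A_2+A_3)/3$. The operators $M=SS^*$ on $\mathbb R^{\mathcal V}$ and $M'=S^*S$ on $\mathbb R^{\mathcal C}$ have spectrum in $[0,1]$. Let $\Pi$ and $\Pi'$ be their spectral projections for the interval $[199/200,1]$. Since $(200/199)^6<2^{1/20}$, every integer $s\ge1$ satisfies

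$$\Pi\le2^{s/20}M^{6s}\qquad\qquad\Pi'\le2^{s/20}M'^{\,6s}\tag{5}$$

as quadratic forms.

Expand $M^{6s}$ and cancel adjacent equal indices. The result is a convex combination of routes $w$ of length at most $6s$, with nonrandom coefficients. Likewise, $M'^{\,6s}$ is the same combination of the permutations

$$w'=A_{j_t}^{-1}A_{i_t}\cdots A_{j_1}^{-1}A_{i_1}$$

of $\mathcal C$. The coefficient of the empty route is the probability that simple random walk on the 3-regular tree is at its origin after $12s$ steps. That walk has spectral radius $2\sqrt2/3$ (Kesten, 1959), so the coefficient is at most $(8/9)^{6s}\le2^{-s}$.

Section 4 will be applied with $\ell=6s$. Any fixed power of $s$ times $\Lambda(6s)$ is $O(2^{s/20})$.

### 5.1 Nearly Invariant Vectors Are Scarce

We use the Haar basis of the tree. List the children $u_1,u_2,\dots$ of each node $v$ in order of nonincreasing size, and call all but $u_1$ *minor*. For a minor node $u=u_j$, let $U=u_1\cup\dots\cup u_{j-1}$, and let $\psi_u$ be the unit vector obtained by normalizing

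$$\mathbf 1_u-\frac{|u|}{|U|}\mathbf 1_U$$

The $\psi_u$ form an orthonormal basis for the vectors with mean zero. Since $|U|\ge|u|$ and $|U|\ge|v|/q$,

$$\|\psi_u\|_1\le2|u|^{1/2}\qquad\|\psi_u\|_\infty\le|u|^{-1/2}\qquad|u|^{1/2}|\psi_u|\le\mathbf 1_u+q\frac{|u|}{|v|}\mathbf 1_v\tag{6}$$

The *level* of a node $v$ is the integer $s\ge1$ with $2^{-s}<\nu(v)\le2^{1-s}$. Let $\mathcal M_s$ be the set of minor nodes of level $s$. A minor node is at most half the size of its parent. Hence the members of $\mathcal M_s$ are disjoint, and $|\mathcal M_s|\le2^s$.

LEMMA 5: *The quantity $\alpha_s=\sum_{u\in\mathcal M_s}\|\Pi\psi_u\|^2$ satisfies $\mathbb E\alpha_s\le C2^{s/10}$.*

PROOF: We first show that every word $y$ satisfies

$$\sum_{u\in\mathcal M_s}|u|^{1/2}|\psi_u(y)|\le1+q(s+1)\le3qs\tag{7}$$

Suppose $v$ is followed by $v'$ on the path of $y$. The minor children of $v$ occupy a fraction of $v$ which is at most

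$$1-|v'|/|v|\le\min\{1,\ \ln(|v|/|v'|)\}$$

Only nodes $v$ with $\nu(v)>2^{-s}$ have children in $\mathcal M_s$. Bound the fraction by $1$ for the last such $v$, and by the logarithm for the others. The sum telescopes to at most $s+1$, and Equation (7) follows from Equation (6).

Let $\omega(z,y)=N\sum_{u\in\mathcal M_s}|\psi_u(z)\psi_u(y)|$. By Equations (6) and (7), the function $\omega(\,\cdot\,,y)/(6qs)$ has mean at most $1$ and maximum at most $2^s\le K$. For a nonempty route $w$ of length $t\le6s$ with uniform start, Lemmas 3 and 4 give

$$\mathbb E\sum_{u\in\mathcal M_s}\langle\psi_u,w\psi_u\rangle\le\mathbb E\,\omega(y_t,y_0)\le12qs\,\mathbb EB_{t-1}\le12qs\,\Lambda(6s)$$

The empty route, with its coefficient, contributes at most $2^{-s}|\mathcal M_s|\le1$. By Equation (5), $\mathbb E\alpha_s\le2^{s/20}(1+12qs\,\Lambda(6s))$. □

On the side of functions we need a bound which holds for all nodes together. Let $\mathbb E_4$ denote expectation over $A_4$ alone, and define

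$$\rho(v)=\frac{\mathbb E_4\|\Pi'A_4^{-1}\mathbf 1_v\|^2}{|v|}\qquad\qquad\Gamma=\max_v\frac{\rho(v)}{\nu(v)^{4/5}}$$

LEMMA 6: $\mathbb E\Gamma\le C$.

PROOF: Number the letters $1,\dots,q$. Independently of the algorithms, choose $f\in\mathcal C$ uniformly, and order each set $f^{-1}(c)$ uniformly. For $k=(k_1,\dots,k_q)$, let $Z_k$ be the set of functions in $\mathcal C$ which agree with $f$ on the first $k_c$ points of $f^{-1}(c)$, for every $c$.

Suppose $k$ lists the letter counts of the prefix $v$. Then $(Z_k,f)$ is distributed like the pair consisting of the set $A_4^{-1}v$ and a uniform element of it. Indeed, each pair comes from a partial function with letter counts $k$ and an extension of it in $\mathcal C$. Permutations of $\mathcal X$ act transitively on such data and preserve both distributions.

Let $Z$ be the union of the $Z_k$ belonging to nodes of level $s$. We claim that

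$$\nu(Z)\le2(2s)^q\,2^{-s}\tag{8}$$

With $(a)_j$ denoting the falling factorial,

$$\nu(Z_k)=\prod_c\pi_c(k)\qquad\text{where}\quad\pi_c(k)=\frac{(h_c)_{k_c}}{(n-k_1-\dots-k_{c-1})_{k_c}}$$

Group the relevant $k$ according to the integers $j_c=\lfloor-\log_2\pi_c(k)\rfloor\in\{0,\dots,s-1\}$. There are at most $s^q$ groups. Let $k^*$ be the coordinatewise minimum of a group, so that $Z_{k^*}$ contains every $Z_k$ of the group. For each $c$, some member $k$ has $k_c=k^*_c$, and then $\pi_c(k^*)\le\pi_c(k)\le2^{-j_c}$. Thus

$$\nu(Z_{k^*})\le\prod_c2^{-j_c}\le2^q\,2^{1-s}$$

which proves Equation (8).

Consider a nonempty route of length $t\le6s$. The computation of $w'f$ passes through words $y_0=A_{i_1}f,\ y_1,\dots,y_{t-1}$, and ends with $w'f=A_{j_t}^{-1}y_{t-1}$. These words form a walk with uniform start along a route of length $t-1$.

Condition on $f$, on the orderings, and on the history of that walk. The words paired under $A_{j_t}$ are among $y_0,\dots,y_{t-2}$. By Lemma 1 and Equation (8), the conditional probability that $w'f\in Z$ is at most $4(2s)^q2^{-s}B_{t-1}$; this bound is trivial if $B_{t-1}=K$. Lemma 4 then gives

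$$\Pr\{w'f\in Z\}\le4(2s)^q\,2^{-s}\Lambda(6s)$$

By Equation (5), every node $v$ of level $s$ has $\rho(v)$ at most $2^{s/20}$ times the convex combination of the probabilities $\Pr\{w'f\in Z\mid A_1,A_2,A_3\}$. Therefore

$$\mathbb E\max_{v\text{ of level }s}\rho(v)\le2^{s/20}\,2^{-s}\big(1+4(2s)^q\Lambda(6s)\big)\le C2^{-9s/10}$$

Multiply by $2^{4s/5}$ and sum over $s$. □

### 5.2 Expansion in One Class

Let $P_r$ project orthogonally onto the span of the $\psi_u$ with $u$ of level at most $r$. Let $Q_r$ project onto the span of the remaining $\psi_u$. Define

$$\eta_r=\|\Pi\,Q_rA_4\,\Pi'\|$$

PROPOSITION 2: *For every $r\ge0$, $\mathbb E\eta_r\le C2^{-r/3}$. Moreover, every unit vector $\xi$ satisfies*

$$\|Q_r\xi\|^2\le\eta_r+800\,\delta(\xi)\tag{9}$$

PROOF: Let $\phi_u=A_4^{-1}\psi_u$, so that

$$\Pi Q_rA_4\Pi'=\sum_{s>r}\ \sum_{u\in\mathcal M_s}(\Pi\psi_u)(\Pi'\phi_u)^*$$

Condition on the queries of the fourth algorithm at strings not having $v$ as a prefix. Because $x_v$ is uniform among unvisited points, each function in $A_4^{-1}v$ passes to a given child $u$ of $v$ with probability $|u|/|v|$. Hence $\phi_u$ has conditional mean zero for every minor child $u$ of $v$.

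The same conditioning determines $\phi_{u'}$ whenever the parent of $u'$ does not have $v$ as a prefix. It follows that $\mathbb E_4\langle\Pi'\phi_u,\Pi'\phi_{u'}\rangle=0$ when $u$ and $u'$ have different parents. Bound the operator norm by the Hilbert–Schmidt norm, and apply Cauchy–Schwarz among siblings, to obtain

$$\mathbb E_4\,\eta_r^2\le q\sum_{s>r}\ \sum_{u\in\mathcal M_s}\|\Pi\psi_u\|^2\ \mathbb E_4\|\Pi'\phi_u\|^2$$

If $u=u_j$, then $\psi_u=\sum_{i\le j}a_i|u_i|^{-1/2}\mathbf 1_{u_i}$ with $a_i^2\le|u|/|u_i|$. Since $|u_i|\ge|u|$,

$$\mathbb E_4\|\Pi'\phi_u\|^2\le q\sum_{i\le j}\frac{\nu(u)}{\nu(u_i)}\,\rho(u_i)\le q^2\,\Gamma\,\nu(u)^{4/5}$$

Thus $\mathbb E_4\eta_r^2\le C\,\Gamma\sum_{s>r}2^{-4s/5}\alpha_s$. By Cauchy–Schwarz and Lemmas 5 and 6,

$$\mathbb E\eta_r\le C\,(\mathbb E\Gamma)^{1/2}\Big(\sum_{s>r}2^{-7s/10}\Big)^{1/2}\le C2^{-r/3}$$

For Equation (9), let $\delta=\delta(\xi)$ and $g=A_4^{-1}\xi$. Both $\|S^*\xi-g\|$ and $\|Sg-\xi\|$ are at most $\delta$. Hence $\|M\xi-\xi\|$ and $\|M'g-g\|$ are at most $2\delta$, and so $\|\xi-\Pi\xi\|$ and $\|g-\Pi'g\|$ are at most $400\,\delta$. Therefore

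$$\|Q_r\xi\|^2=\langle\xi,Q_rA_4g\rangle\le\langle\Pi\xi,Q_rA_4\Pi'g\rangle+800\,\delta\le\eta_r+800\,\delta$$

□

The low levels are handled by the quasirandomness argument of Gowers (2008).

PROPOSITION 3: *For each histogram, with probability $1-O(n^{-1/12})$, every $\xi$ with mean zero satisfies $\delta(\xi)\ge10^{-5}\|\xi\|$.*

PROOF: Assume $n>\max\{q,4\}$. Permutations of $\mathcal X$ act transitively on $\mathcal C$, and every function is fixed by a transposition. The mean zero subspace of $\mathbb R^{\mathcal C}$ therefore contains neither the trivial nor the sign representation. Every other irreducible representation of the symmetric group has dimension at least $n-1$.

Apply Schur orthogonality in each irreducible summand, and then Cauchy–Schwarz. For unit vectors $g,g'$ with mean zero and a uniform permutation $\sigma$, this gives $\mathbb E\langle g,\sigma g'\rangle^2\le1/(n-1)$.

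Let $r=\lfloor\frac14\log_2n\rfloor$, so $P_r$ has rank at most $2n^{1/4}$. By (U2),

$$\mathbb E\|P_rA_1A_2^{-1}P_r\|^2\le\sum_{u,u'}\mathbb E\langle A_1^{-1}\psi_u,A_2^{-1}\psi_{u'}\rangle^2\le\frac{4\sqrt n}{n-1}$$

where the sum is over minor nodes of level at most $r$. By Markov's inequality and Proposition 2, both $\|P_rA_1A_2^{-1}P_r\|$ and $\eta_r$ are at most $0.01$ with probability $1-O(n^{-1/12})$.

On that event, suppose a unit vector $\xi$ with mean zero had $\delta(\xi)<10^{-5}$. Equation (9) gives $\|Q_r\xi\|<0.14$, and so

$$1-\delta(\xi)\le\langle\xi,A_1A_2^{-1}\xi\rangle\le0.01+2\|Q_r\xi\|<0.29$$

which is a contradiction. □

## 6 All Histograms at Once

There are too many histograms for a union bound in Proposition 3. Proposition 2 does permit one at high levels. At low levels, nearby histograms behave alike.

LEMMA 7: *Let $r=\lceil3(q+1)\log_2n\rceil$, and let $n$ be sufficiently large. There is a nonrandom set of $(\ln n)^{O(1)}$ histograms with the following property. If the inequality of Proposition 3 holds for each of them, then for every histogram and every $\xi$ in the range of $P_r$,*

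$$\delta(\xi)\ge10^{-6}\|\xi\|$$

PROOF: Let $k=\lceil\ln^2n\rceil$. Given $h$, select a most frequent letter by some fixed rule, call it $0$, and let $e=n-h_0$. Partition the histograms into cells as follows. A histogram with $e\le k^4$ is alone in its cell. Two other histograms $h,h'$ share a cell iff they have the same letter $0$ and, for every $c\ne0$,

- either $h_c=h'_c\le k^4$,
- or both exceed $k^4$ and $\lfloor k^3\ln h_c\rfloor=\lfloor k^3\ln h'_c\rfloor$.

There are $(\ln n)^{O(1)}$ cells; choose a representative of each. Only histograms $h$ with $e>k^4$ need an argument. Let $h^*$ represent the cell of $h$, and let $e^*=n-h^*_0$. Then $|h_c-h^*_c|\le2k^{-3}h_c^*$ for $c\ne0$, and so $|h_0-h^*_0|\le2k^{-3}e^*$.

Let $d=\lceil kn/e^*\rceil\le2n/k^3$. The *stem* of a word is its shortest prefix having either length $d$ or $k$ nonzero letters. The same definition is used for $h$ and $h^*$.

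We first show that vectors in the range of $P_r$ are functions of the stem. While a stem of a word with histogram $h$ is being read, at least $n/(2q)$ zeros and at least $e^*/2$ nonzero letters remain. Each nonzero letter therefore multiplies $\nu$ by at most $1-1/(2q)$, and every letter multiplies it by at most $1-e^*/(2qn)$. Either way of completing a stem $v$ yields

$$\nu(v)\le\exp(-k/(2q))\le2^{-r}$$

If $u$ is minor of level at most $r$, then no prefix of its parent is a stem. Membership in each child of that parent is thus determined by the stem, and so is $\psi_u$.

Next consider a partial function on $a\le2d$ points which takes each value $c$ exactly $a_c$ times, where $\sum_{c\ne0}a_c\le2k$. A uniform function with histogram $h$ extends it with probability $\prod_c(h_c)_{a_c}/(n)_a$.

Replacing $h$ by $h^*$ changes each of the at most $2k$ factors with $c\neq0$ by a ratio of $1+O(k^{-3})$. It changes each of the at most $2d$ factors with $c=0$ by a ratio of $1+O(k^{-3}e^*/n)$. The total ratio is $1+O(k^{-2})$. Hence the two probabilities are both zero or are within a factor of $2$.

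Fix the algorithms. Prescribing the stems of $A_if$ and $A_jf$ is either impossible or equivalent to requiring that $f$ extend one such partial function, which does not depend on the histogram. Hence, for a function $\xi$ of the stem, each of

$$\frac1N\|A_i^{-1}\xi-A_j^{-1}\xi\|^2\qquad\text{and}\qquad\min_{\lambda\in\mathbb R}\frac1N\|\xi-\lambda\|^2$$

changes by a factor of at most $2$ between $h$ and $h^*$. The inequality for $h^*$ with constant $10^{-5}$ therefore gives the inequality for $h$ with constant $10^{-5}/2$. □

PROOF OF THEOREM 3: Let $r$ be as in Lemma 7. There are at most $(n+1)^q$ histograms, and $2^{-r/3}\le n^{-q-1}$. By Proposition 2 and Markov's inequality, $\eta_r\le10^{-14}$ for all histograms with probability $1-O(1/n)$. By Proposition 3, the conclusion of Lemma 7 holds with probability $1-(\ln n)^{O(1)}n^{-1/12}$. For large $n$, both hold with probability at least $1-n^{-1/13}$.

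On that event, suppose a unit vector $\xi$ with mean zero had $\delta(\xi)<10^{-17}$. Equation (9) gives $\|Q_r\xi\|<1.4\cdot10^{-7}$. Since $\delta$ is a seminorm bounded by twice the norm,

$$\delta(\xi)\ge\delta(P_r\xi)-2\|Q_r\xi\|\ge10^{-6}(1-\|Q_r\xi\|)-2\|Q_r\xi\|>10^{-7}$$

which is a contradiction. □

## 7 Conclusion

Focused NFL reduces the ties of a set of algorithms to the orbits of a group. For almost every set of four or more algorithms, those orbits are as large as they can be, and focused NFL coincides with sharpened NFL (Corollary 1). The coincidence is stable, with a constant independent of the search space (Theorem 2). Small focused benchmarks of nonconstant functions are thus a feature of special sets of algorithms, or of very small ones.

The result has limits. It concerns complete runs, which is unavoidable: under a limited budget, block designs can make all algorithms tie without permutation closure (Griffiths and Orponen, 2005). The measure which separates the four algorithms may depend on the benchmark. No particular heuristics are certified to be generic. The proof also yields a very small $\kappa$ and a very large threshold for $n$, neither of which we have tried to optimize.

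Two algorithms cannot replace four (Proposition 1), but we have not settled the case of three. Lemma 5 shows that, for three uniform algorithms, the expected rank of $\Pi$ is $O(N^{1/10})$, which also bounds the expected number of orbits in a class. We conjecture that Theorem 2 holds for three algorithms.
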